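\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{theoremnn}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ve}{\varepsilon}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\PC}{\mathcal{P}^{\mathrm{CVaR}}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\err}{err}

\title{Risk Aversion Makes the Stochastic Primal-Dual Method Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
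\maketitle

\begin{abstract}
The stochastic primal-dual subgradient method can cycle forever on a convex program with expectation constraints, so its guarantees are stated for averaged iterates. We show that conditional value at risk (CVaR) constraints remove the cycling. The threshold variables through which CVaR is optimized lag behind the quantiles they estimate, and this lag damps the oscillations. Under a density condition on the constraint losses, and for all positive risk levels, the iterates of the unmodified method converge almost surely to a primal-dual optimizer. No strict convexity, smoothness of the losses, or bound on the multipliers is needed. We also determine the worst-case rate of the last iterate. With nonincreasing step-sizes $\gamma_k$ whose squares have a small enough sum, it is of exact order $(\sum_k\gamma_k)^{-1/4}$, which is $K^{-1/8}$ for $K$ steps of the usual constant size. The upper bound is dimension-free and has no logarithmic factor. It rests on a new regularizing estimate for the primal-dual flow. Convergence can fail without risk aversion, and also without the density condition.
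\end{abstract}

\section{Introduction}

We consider the risk-constrained program
\begin{equation}
\begin{aligned}
\PC:\quad &\underset{x\in\X}{\text{minimize}} && F(x):=\CVaR_\alpha[f_\omega(x)],\\
&\text{subject to} && G^i(x):=\CVaR_{\beta^i}[g^i_\omega(x)]\le 0,\quad i=1,\dots,m.
\end{aligned}
\end{equation}
Here $\X\subseteq\R^n$ is closed and convex. The losses $f_\omega,g^i_\omega$ are convex in $x$, possibly nonsmooth, and integrable in the random element $\omega$. The risk levels $\alpha,\beta^i$ lie in $[0,1)$, and
\begin{equation}
\CVaR_\delta[\xi]=\inf_{u\in\R}\Big\{u+\frac{1}{1-\delta}\E[\xi-u]^+\Big\}
\label{eq:RU}
\end{equation}
as in Rockafellar and Uryasev \cite{RU}. Level zero gives the expectation. For $\delta>0$, the minimizing thresholds $u$ are the $\delta$-quantiles of $\xi$.

Madavan and Bose \cite{MB} solve $\PC$ by treating the thresholds in \eqref{eq:RU} as additional decisions and running a stochastic primal-dual subgradient method. They prove that a weighted average of $K$ iterates has expected suboptimality and constraint violation $O(1/\sqrt K)$. In their analysis the thresholds serve to reduce $\PC$ to a risk-neutral problem, and risk aversion only enlarges the constants. For the iterates themselves they obtain a stability result, and they leave convergence unresolved \cite[Section 2.3]{MB}.

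We ask what the thresholds do to the iterates. \emph{Can the method converge on a risk-averse problem when it cycles on the risk-neutral one?}

At first sight it should not. If $g_\omega(x)=x+\xi_\omega$, then $G(x)$ is $x$ plus a constant at every risk level. With a linear objective, $\PC$ is a linear program, and the primal-dual dynamics of \cite{AHU} circle around its solution. However, the algorithm never sees $G$. It sees the expression in braces in \eqref{eq:RU}, which exceeds $G(x)$ whenever $u$ differs from the current quantile. While $x$ moves, the threshold trails the quantile, and the mismatch reduces the distance to the saddle point. We show that this mechanism works for general nonsmooth convex programs, and we measure its strength.

In Section \ref{sec:alg}, we assume that $\beta^i>0$ and that the constraint losses have suitable conditional densities. We bound the expected error of the last iterate by $O((\sum_k\gamma_k)^{-1/4})$, which is $O(K^{-1/8})$ for the constant step-size of \cite{MB}. We then prove that the whole primal-dual sequence converges almost surely under every non-summable, square-summable choice of step-sizes. The algorithm is not altered in any way.

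In Section \ref{sec:lower}, we prove a matching lower bound at every risk level, using one variable and one linear constraint. It holds for all step-sizes whose squares have a small enough sum. Two further examples show that neither risk aversion nor the density condition can be dropped. Section \ref{sec:conc} lists open questions.

\section{Algorithm for $\PC$ and the analysis of its last iterate}
\label{sec:alg}

Fix $D^1,\dots,D^m>0$. Collect the decision and the thresholds in
$y=(x,u^0,u^1,\dots,u^m)\in\Y:=\X\times\R\times\prod_{i=1}^m[-D^i,D^i]$, and put
\[
\psi^0_\omega(y):=u^0+\frac{[f_\omega(x)-u^0]^+}{1-\alpha},\qquad
\psi^i_\omega(y):=u^i+\frac{[g^i_\omega(x)-u^i]^+}{1-\beta^i},\quad i=1,\dots,m.
\]
Let $\Psi^i:=\E\psi^i_\omega$. Write $\psi_\omega$ and $\Psi$ for the vectors with entries $i=1,\dots,m$. The Lagrangian of the reformulated problem is
\[
\Lc(w):=\Psi^0(y)+z^\top\Psi(y),\qquad w=(y,z)\in\W:=\Y\times\R^m_+ .
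\]
The method of \cite{MB} follows. The symbol $\nabla$ denotes a measurable choice of subgradient, obtained from those of $f_\omega$ and $g^i_\omega$ by the chain rule.

\medskip
\noindent\textbf{Algorithm 1.} Choose $y_1\in\Y$, $z_1=0$ and positive step-sizes $\gamma_k$. For $k\ge1$, draw fresh independent samples $\omega_k,\omega_{k+1/2}$ and set
\begin{align*}
y_{k+1}&=\proj_\Y\Big[y_k-\gamma_k\Big(\nabla\psi^0_{\omega_k}(y_k)+\sum_{i=1}^m z_k^i\nabla\psi^i_{\omega_k}(y_k)\Big)\Big],\\
z_{k+1}&=\proj_{\R^m_+}\big[z_k+\gamma_k\psi_{\omega_{k+1/2}}(y_{k+1})\big].
\end{align*}

We use two sets of assumptions. The first is essentially that of \cite[Section 3]{MB}, relaxed to admit unbounded noise.

\begin{assumption}\label{as:basic}
The following hold for all $x,x'\in\X$ and $i=1,\dots,m$.
\begin{enumerate}[label=(\alph*)]
\item Subgradients exist, and $\|\nabla f_\omega(x)\|\le C_F$ and $\|\nabla g^i_\omega(x)\|\le C_G$ almost surely.
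\item $|g^i_\omega(x)-g^i_\omega(x')|\le 2D^i$ almost surely, $\E\exp(|g^i_\omega(x)|/D^i)\le3$, and $[-D^i,D^i]$ contains a minimizer in \eqref{eq:RU} for $G^i(x)$.
\item The function $F(x)+\sum_iz^iG^i(x)$ has a saddle point $(x_\star,z_\star)$ on $\X\times\R^m_+$, and the infimum in \eqref{eq:RU} for $F(x_\star)$ is attained.
\end{enumerate}
\end{assumption}

Part (b) holds if $|g^i_\omega|\le D^i$. Attainment in (c) is automatic when $\alpha>0$ or $f_\omega(x_\star)$ is bounded below. Append minimizing thresholds to $x_\star$ to obtain $y_\star\in\Y$. We have $\Psi^0(y)\ge F(x)$ and $\Psi^i(y)\ge G^i(x)$, with equality at $y_\star$. Hence $w_\star:=(y_\star,z_\star)$ is a saddle point of $\Lc$, with value $p_\star:=F(x_\star)$.

The second assumption says that the level of a constraint loss remains continuously distributed after its dependence on $x$ has been revealed.

\begin{assumption}\label{as:density}
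There are $\rho,\Lambda>0$ such that the following holds for each $i$. We have $\beta^i\in(0,1)$. All increments $g^i_\omega(x)-g^i_\omega(x')$ are measurable with respect to a $\sigma$-algebra $\Gc$, given which $g^i_\omega(x_\star)-u^i_\star$ has a conditional density $\pi$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item $\pi\le\bar\pi$ for a $\Gc$-measurable $\bar\pi$ with $\E\bar\pi\le\Lambda$.
\item On some event $\Ec\in\Gc$, we have $\pi\ge\rho$ throughout $[-\rho,\rho]$.
\item $\E|\delta|\le\Lambda\,\E[|\delta|\ind_\Ec]$ whenever $\delta=g^i_\omega(x)-g^i_\omega(x')-c$ with $x,x'\in\X$ and $c\in\R$.
\end{enumerate}
\end{assumption}

This places no condition on the objective, and it allows $F$ and every $G^i$ to be linear.

\begin{lemma}[Sufficient conditions for Assumption \ref{as:density}]\label{lem:suff}
Let $\beta^i\in(0,1)$. The $i$-th constraint satisfies Assumption \ref{as:density} in each of these cases.
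\begin{enumerate}[label=(\roman*)]
\item $g^i_\omega(x)=r(x)+\xi_\omega$, where $r$ is deterministic and $\xi_\omega$ has a bounded density that is continuous and positive at its $\beta^i$-quantile.
\item $g^i_\omega(x)=r_\omega(x)+\xi_\omega$, where $r_\omega$ is any uniformly bounded random convex function and $\xi_\omega$ is an independent Gaussian variable of any positive variance.
\item $g^i_\omega(x)=a_\omega^\top x-b_\omega$, where $(a_\omega,b_\omega)$ has a bounded density that is supported on a compact convex set and is continuous and positive in its interior.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gc$ be trivial in (i) and generated by $r_\omega$ in (ii). In both cases take $\Ec$ to be the sure event.

In (iii), let $\Gc$ be generated by $a_\omega$. Write $p$ for the joint density and $p_a$ for the density of $a_\omega$, which is bounded and compactly supported. Then $\bar\pi=\|p\|_\infty/p_a(a_\omega)$ is integrable. The hyperplane $\{a^\top x_\star-b=u^i_\star\}$ has positive mass on both sides, so it meets the interior of the support at some $(a_0,b_0)$. Part (b) follows with $\Ec$ the event that $a_\omega$ lies in a small ball around $a_0$. Finally, $\E|\delta|$ and $\E[|\delta|\ind_\Ec]$ are both norms on the finite-dimensional space of affine functions of $a_\omega$, which gives (c).
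\end{proof}

We measure the quality of a decision by
\[
\err(x):=\max\{F(x)-p_\star,\ G^1(x),\dots,G^m(x)\}.
\]
This function is Lipschitz and nonnegative on $\X$, and it vanishes exactly at the optimizers. Below, $\gamma^2$ is an upper bound on $\sum_k\gamma_k^2$. The letter $C$ denotes constants that depend only on $m$, the risk levels, $\gamma$, the constants in the assumptions, and upper bounds on $\|z_\star\|$ and $\|w_1-w_\star\|$. They have no further dependence on the dimension $n$.

\begin{theorem}[Last-iterate rate for $\PC$]\label{thm:rate}
Let Assumptions \ref{as:basic} and \ref{as:density} hold. If $\gamma_1\ge\dots\ge\gamma_K>0$ and $\sum_{k=1}^K\gamma_k^2\le\gamma^2$, then Algorithm 1 satisfies
\[
\E[\err(x_{K+1})]\le C\Big(\sum_{k=1}^K\gamma_k\Big)^{-1/4}.
\]
In particular, $\gamma_k=\gamma/\sqrt K$ with any $\gamma>0$ gives $\E[\err(x_{K+1})]\le CK^{-1/8}$.
\end{theorem}

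The bound of \cite{MB} for the weighted average has order $(\sum_k\gamma_k)^{-1}$. The last iterate thus attains its fourth root, and Theorem \ref{thm:lower} shows that it does no better in the worst case.

We now place this result in the literature. Primal-dual flows converge under strict convexity \cite{CMC} and can cycle otherwise \cite{HL,HOBD}. The nearest precedents for our mechanism are due to Yamashita et al.\ \cite{YHYF} and to You and Mallada \cite{YM}. They remove the cycles by adding phase-lead filters or quadratically coupled virtual variables. These results concern smooth deterministic flows, and their invariance arguments give no rate. In our setting the damping variables are already part of the algorithm. The damping is also degenerate: it switches off when a multiplier vanishes, and the curvature behind it is guaranteed only near a quantile.

For stochastic problems without strict convexity, convergence of the iterates has been obtained by changing the method, for example through anchoring \cite{RYY} or extragradient steps on two scales \cite{HIMM}. Zheng, Li and So \cite{ZLS} add a vanishing regularizer and obtain a last-iterate rate of $K^{-1/4}$ for smooth saddle problems. Boob and Khalafi \cite{BK} obtain $K^{-1/2}$ with an augmented and extrapolated method, for constraints that can be evaluated exactly. These methods are faster on their problem classes, but their analyses do not apply to Algorithm 1. To our knowledge, neither convergence of its iterates without strict convexity nor a last-iterate rate was known.

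Primal-dual methods for CVaR constraints have also been analyzed with separated time scales \cite{CGJP}, whereas all variables here share one step-size. In games, risk aversion combined with bounded rationality is known to help learning converge \cite{ZM}. There the equilibrium problem itself becomes more regular. In case (i) of Lemma \ref{lem:suff}, a linear program stays a linear program, so the effect we study belongs to the dynamics alone.

\subsection{Proof of Theorem \ref{thm:rate}}

For $w=(y,z)\in\W$, let $A(w)$ be the set of pairs $(a_y,a_z)$ such that
\begin{equation}
\Lc(y',z)\ge\Lc(y,z)+\langle a_y,y'-y\rangle\ \text{ for all }y'\in\Y,\qquad a_z=-\Psi(y)-\lambda,
\label{eq:A}
\end{equation}
for some $\lambda\in\R^m_+$ with $\lambda^\top z=0$. The saddle operator $A$ is maximal monotone \cite{Rock}. Its domain is $\W$, and its zeros are the saddle points of $\Lc$. We use the following from \cite[Theorem 3.1]{Brezis}.

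\begin{theoremnn}[Flow of a maximal monotone operator]
For each $w\in\W$ there is a unique Lipschitz curve $w(t)=S_tw$ in $\W$ with $w(0)=w$ and $-\dot w(t)\in A(w(t))$ almost everywhere. The maps $S_t$ form a nonexpansive semigroup. With $\sigma(w):=\min_{a\in A(w)}\|a\|$, the function $t\mapsto\sigma(w(t))$ is nonincreasing and equals $\|\dot w(t)\|$ almost everywhere.
\end{theoremnn}

We call $\sigma(w)$ the speed at $w$. By Assumption \ref{as:basic}, all $\Psi^i$ are Lipschitz, $\Psi$ is bounded on $\Y$, and $\sigma(w)\le C(1+\|z\|)$. Along a trajectory, $\dot z^i=0$ almost everywhere on $\{z^i=0\}$. Thus, almost everywhere,
\begin{equation}
\dot z^i=\Psi^i+\lambda^i,\qquad \lambda^iz^i=\lambda^i\dot z^i=0,\qquad 0\le\lambda^i\le C.
\label{eq:zdot}
\end{equation}

Put $t_k:=\sum_{l<k}\gamma_l$, $M_k:=(1+\|w_k-w_\star\|^2)^{1/2}$ and $h^i(y):=\Psi^i(y)-u^i$. When we compare the trajectories from two points $w,\tilde w\in\W$, tildes mark quantities along the second. We then let $R:=\|w-\tilde w\|$, and let $M\ge1$ bound the distances of $w$ and $\tilde w$ from $w_\star$. By nonexpansiveness, $R$ and $M$ bound the corresponding distances at all later times. We write $a\lesssim b$ if $a\le CM^cb$ for an absolute exponent $c$. For example, $R\lesssim1$ and $z^i(t)\lesssim1$.

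The argument has four steps.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption \ref{as:basic} alone, and for any step-sizes with $\sum_k\gamma_k^2\le\gamma^2$, the iterates follow the flow. For all $q\ge1$ and $j\le k$,
\begin{equation}
\E\sup_lM_l^q\le C_q,\qquad \E\|w_k-S_{t_k-t_j}w_j\|^2\le C\sum_{l=j}^{k-1}\gamma_l^2 .
\label{eq:track}
\end{equation}
\item The thresholds dissipate the distance between trajectories. For $i=1,\dots,m$,
\begin{equation}
\int_0^\infty\big[(z^i+\tilde z^i)|h^i-\tilde h^i|^2+\lambda^i\tilde z^i+\tilde\lambda^iz^i\big]dt\lesssim R^2,\qquad
\int_0^\infty|\dot u^i-\dot{\tilde u}^i|^2dt\lesssim R.
\label{eq:diss}
\end{equation}
\item A trajectory that starts near a slow point becomes slow. For $\ell>0$ and $\theta\in(0,1)$,
\begin{equation}
(1-\theta)\,\sigma(S_\ell w)-\sigma(\tilde w)\lesssim
\Big(\frac{R^3}{\ell}\Big)^{1/4}+\Big(\frac R\ell\Big)^{1/2}+\Big(\frac{R^2}{\theta\ell}\Big)^{1/3}.
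\label{eq:smooth}
\end{equation}
\item We alternate (a) and (c) on windows that shrink toward the last iterate.
\end{enumerate}

Step (c) is the main one. It is an analogue of Brezis's estimate $\sigma(S_\ell w)\le\sigma(\tilde w)+R/\ell$ for gradient flows \cite[Theorem 3.2]{Brezis}. No such estimate holds for general saddle flows, since a rotation keeps its speed. Step (a) is a quantitative form of the ODE method \cite{Benaim}. Deterministic reference trajectories are also used in \cite{ZLS}, and geometrically shrinking windows appear in the last-iterate analysis of stochastic gradient descent in \cite{JNN}.

\medskip
\noindent\emph{$\bullet$ Step (a) -- Proof of \eqref{eq:track}:}
Let $\E_k$ denote expectation given the samples drawn before iteration $k$. Write
$w_{k+1}=\proj_\W[w_k-\gamma_k(\hat a_k+e_k)]$, where
\begin{align*}
\hat a_k&:=\Big(\nabla\psi^0_{\omega_k}(y_k)+\sum_iz^i_k\nabla\psi^i_{\omega_k}(y_k),\ -\psi_{\omega_{k+1/2}}(y_k)\Big),\\
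e_k&:=\big(0,\ \psi_{\omega_{k+1/2}}(y_k)-\psi_{\omega_{k+1/2}}(y_{k+1})\big).
\end{align*}
The variable $\chi_k:=1+\sum_i|g^i_{\omega_{k+1/2}}(x_\star)|$ is independent of the past and has bounded moments of every order. Assumption \ref{as:basic} gives
\[
a_k:=\E_k\hat a_k\in A(w_k),\qquad\|\hat a_k\|\le CM_k\chi_k,\qquad\|e_k\|\le C\|y_{k+1}-y_k\|\le C\gamma_kM_k .
\]
Let $p\in\W$ be determined by the past, and put $p(t):=S_tp$ and $N:=M_k+\|p-w_\star\|$. Then $\|\dot p\|\le CN$ and $\|w_k-p\|\le N$. Since the projection is nonexpansive and $\gamma_k\le\gamma$,
\begin{equation}
\|w_{k+1}-p(\gamma_k)\|^2\le\|w_k-p\|^2-2\langle\gamma_k\hat a_k+p(\gamma_k)-p,\ w_k-p\rangle+C\gamma_k^2N^2\chi_k^2 .
\label{eq:path}
\end{equation}
The conditional expectation of the inner product equals
\[
\int_0^{\gamma_k}\langle a_k+\dot p(t),w_k-p(t)\rangle\,dt+\int_0^{\gamma_k}\langle a_k+\dot p(t),p(t)-p\rangle\,dt .
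\]
The first integral is nonnegative because $A$ is monotone. The second is at least $-C\gamma_k^2N^2$. Therefore
\begin{equation}
\E_k\|w_{k+1}-S_{\gamma_k}p\|^2\le\|w_k-p\|^2+C\gamma_k^2\big(M_k+\|p-w_\star\|\big)^2 .
\label{eq:onestep}
\end{equation}

With $p=w_\star$, inequality \eqref{eq:path} gives $M_{k+1}^2\le M_k^2(1+\kappa_k)$, where $\E_k\kappa_k\le C\gamma_k^2$ and $|\kappa_k|\le C\gamma_k\chi_k^2$. For each integer $q\ge1$, the binomial formula yields $\E_kM_{k+1}^{2q}\le(1+C_q\gamma_k^2)M_k^{2q}$. So $M_k^{2q}/\prod_{l<k}(1+C_q\gamma_l^2)$ is a nonnegative supermartingale, and its maximal inequality gives
\[
\Pr\{\sup_kM_k>r\}\le e^{C_q\gamma^2}M_1^{2q}r^{-2q}.
\]
As $q$ is arbitrary, the first bound in \eqref{eq:track} follows. For the second, apply \eqref{eq:onestep} at iterations $l=j,\dots,k-1$ with $p=S_{t_l-t_j}w_j$. This point is within $M_j$ of $w_\star$, so it remains to take expectations and sum.

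\medskip
\noindent\emph{$\bullet$ Step (b) -- Proof of \eqref{eq:diss}:}
We first study one constraint and drop its index. Define the $\Gc$-measurable objects
\[
s(y):=g_\omega(x)-g_\omega(x_\star)-(u-u_\star),\qquad
H(r):=\frac1{1-\beta}\int[\xi+r]^+\pi(\xi)\,d\xi .
\]
The function $s$ is convex and $C$-Lipschitz, with $|s|\le4D$ and $s(y_\star)=0$. The function $H$ is convex and $C^1$, with $0\le H'\le1/(1-\beta)$ and $H''(r)=\pi(-r)/(1-\beta)$ almost everywhere. Conditioning on $\Gc$ gives
\[
h(y)=\E H(s(y)),\qquad \phi(y):=-\partial_u\Psi(y)=\E H'(s(y))-1,\qquad\phi(y_\star)=0 .
\]
Introduce the nonnegative Bregman divergences
\[
b(r'|r):=H(r')-H(r)-H'(r)(r'-r)=\int_r^{r'}(r'-\xi)H''(\xi)\,d\xi,\qquad
B(\tilde y|y):=\E\,b(s(\tilde y)|s(y)).
\]
We claim that, for all $y,\tilde y\in\Y$,
\begin{align}
|\phi(\tilde y)-\phi(y)|^2&\le C\,B(\tilde y|y),\label{eq:phi}\\
|h(\tilde y)-h(y)|^2&\le C\big[B(\tilde y|y)+\|\tilde y-y\|^2B(y_\star|y)\big].\label{eq:h}
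\end{align}
Write $s=s(y)$, $\tilde s=s(\tilde y)$ and $\delta=\tilde s-s$. Since $H'$ is nondecreasing and $\bar\pi/(1-\beta)$-Lipschitz, we have $|H'(\tilde s)-H'(s)|^2\le2\bar\pi\,b(\tilde s|s)/(1-\beta)$. Taking square roots and applying Cauchy--Schwarz with Assumption \ref{as:density}(a) gives \eqref{eq:phi}.

For \eqref{eq:h}, work on $\Ec$, where $H''\ge\rho$ on $[-\rho,\rho]$. If $|s|\le\rho/2$, then
\[
b(\tilde s|s)\ge\tfrac\rho2|\delta|\min\{|\delta|,\rho/2\}\ge\delta^2/C,
\]
because $|\delta|\le8D$. If $|s|>\rho/2$, then $b(0|s)\ge\rho^3/8$, and so $\delta^2\le C\|\tilde y-y\|^2b(0|s)$. Hence $\E[\delta^2\ind_\Ec]$ is at most the right side of \eqref{eq:h}. The claim follows because $|h(\tilde y)-h(y)|\le C\,\E|\delta|\le C\,\E[|\delta|\ind_\Ec]$ by Assumption \ref{as:density}(c).

Since $s$ is convex and $H$ is nondecreasing, for $\eta\in[0,1]$ we have
\[
\Psi(y+\eta(\tilde y-y))\le u+\eta(\tilde u-u)+\E H(s+\eta\delta),
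\]
with equality at $\eta=0$. The directional derivative of this constraint at $y$ along $\tilde y-y$ is therefore at most
\[
\tilde u-u+\E[H'(s)\delta]=\Psi(\tilde y)-\Psi(y)-B(\tilde y|y).
\]

Now restore the indices and consider the two trajectories. By \eqref{eq:A}, $\langle-\dot y,\tilde y-y\rangle$ is at most the directional derivative of $\Lc(\cdot,z)$ at $y$ along $\tilde y-y$. With \eqref{eq:zdot}, this gives
\begin{align*}
\langle\dot y,y-\tilde y\rangle&\le\Lc(\tilde y,z)-\Lc(y,z)-\sum_iz^iB^i(\tilde y|y),\\
\langle\dot z,z-\tilde z\rangle&=\Lc(y,z)-\Lc(y,\tilde z)-\lambda^\top\tilde z .
\end{align*}
Add these to the same two relations with the trajectories exchanged. The values of $\Lc$ cancel, and integration yields
\begin{equation}
\sum_i\int_0^\infty\big[z^iB^i(\tilde y|y)+\tilde z^iB^i(y|\tilde y)+\lambda^i\tilde z^i+\tilde\lambda^iz^i\big]dt\le\frac{R^2}2 .
\label{eq:D1}
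\end{equation}
Comparing each trajectory with the constant trajectory $w_\star$ gives, in particular,
\begin{equation}
\int_0^\infty\big[z^iB^i(y_\star|y)+\tilde z^iB^i(y_\star|\tilde y)\big]dt\le M^2 .
\label{eq:D2}
\end{equation}
Multiply \eqref{eq:h} by $z^i$, and multiply its version with $y,\tilde y$ exchanged by $\tilde z^i$. Then \eqref{eq:D1} and \eqref{eq:D2} give the first bound in \eqref{eq:diss}.

For the second bound, drop the index again. We have $\dot u=z\phi$ almost everywhere. This is immediate from \eqref{eq:A} where $|u|<D$. Almost everywhere on $\{u=D\}$ we have $\dot u=0$, and \eqref{eq:A} forces $z\phi\ge0$. But $\phi\le0$ there by Assumption \ref{as:basic}(b), so $z\phi=0$. The set $\{u=-D\}$ is handled in the same way.

At times when $z\le\tilde z$, write $\dot u-\dot{\tilde u}=z(\phi-\tilde\phi)+(z-\tilde z)\tilde\phi$ and note that $(z-\tilde z)^2\le R\tilde z$. By \eqref{eq:phi} and $\phi(y_\star)=0$,
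\[
|\dot u-\dot{\tilde u}|^2\lesssim zB(\tilde y|y)+R\,\tilde zB(y_\star|\tilde y).
\]
The symmetric bound holds when $z>\tilde z$. By \eqref{eq:D1} and \eqref{eq:D2}, the integral is $\lesssim R^2+R\lesssim R$.

\medskip
\noindent\emph{$\bullet$ Step (c) -- Proof of \eqref{eq:smooth}:}
All integrals in this step are over $[0,\ell]$. Put $\tilde\sigma:=\sigma(\tilde w)$ and
\[
v:=\Big(\frac1\ell\int\|\dot w\|^2\Big)^{1/2}\ge\sigma(S_\ell w),\qquad
\Delta:=\Big(\frac1\ell\int\|\dot z-\dot{\tilde z}\|^2\Big)^{1/2}.
\]
We may assume that $R>0$ and $v>\tilde\sigma$, since otherwise the left side of \eqref{eq:smooth} is nonpositive. Both trajectories then have length at most $\ell v$. We bound $\Delta$ first and then recover $v$.

\paragraph{Bounding $\Delta$:}
Fix a constraint and drop its index. The dissipation in \eqref{eq:diss} is weak where the multipliers are small, so we split at the level $\ve:=R/\sqrt{1+\ell v}$. Put $\Gamma:=R\sqrt{1+\ell v}$, so that $\Gamma=\ve(1+\ell v)=R^2/\ve$.

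By \eqref{eq:zdot}, $\dot z^2=\dot z\Psi$. Since $\Psi$ is bounded and Lipschitz, integration by parts gives
\begin{equation}
\int\dot z^2\,\ind_{\{z\le\ve\}}=\int\Psi\,\frac{d}{dt}\min\{z,\ve\}\le C\ve(1+\ell v)=C\Gamma .
\label{eq:low}
\end{equation}
The same holds for $\tilde z$.

Let $\zeta:=\max\{z,\ve\}-\max\{\tilde z,\ve\}$. Then $|\zeta|\le R$ and $\dot\zeta=\Psi\ind_{\{z>\ve\}}-\tilde\Psi\ind_{\{\tilde z>\ve\}}$. This derivative vanishes off the set $I:=\{t\le\ell:\max\{z,\tilde z\}>\ve\}$. Write
\[
\dot\zeta=(u-\tilde u)+e,\qquad e:=(h-\tilde h)-\Psi\ind_{\{z\le\ve\}}+\tilde\Psi\ind_{\{\tilde z\le\ve\}} .
\]
On $I$ we have $|h-\tilde h|^2\le(z+\tilde z)|h-\tilde h|^2/\ve$. On $I\cap\{z\le\ve\}$ we have $\tilde z>\ve$, so \eqref{eq:zdot} gives
\[
\Psi^2=\dot z^2+\lambda^2\le\dot z^2+C\lambda\tilde z/\ve .
\]
The last term of $e$ is symmetric. Thus \eqref{eq:diss} and \eqref{eq:low} imply $\int_Ie^2\lesssim\Gamma$.

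Another integration by parts, together with the second bound in \eqref{eq:diss}, gives
\[
\int\dot\zeta(u-\tilde u)\le2R^2+R\int|\dot u-\dot{\tilde u}|\lesssim\Gamma+R^{3/2}\ell^{1/2}.
\]
Since $\int\dot\zeta^2\le\int\dot\zeta(u-\tilde u)+\frac12\int\dot\zeta^2+\frac12\int_Ie^2$, we obtain $\int\dot\zeta^2\lesssim\Gamma+R^{3/2}\ell^{1/2}$. Finally,
$\dot z-\dot{\tilde z}=\dot\zeta+\dot z\ind_{\{z\le\ve\}}-\dot{\tilde z}\ind_{\{\tilde z\le\ve\}}$.
Using \eqref{eq:low} once more and summing over the constraints,
\begin{equation}
\Delta^2\lesssim\frac{R^{3/2}}{\ell^{1/2}}+\frac R\ell+R\sqrt{\frac v\ell}.
\label{eq:Delta}
\end{equation}

\paragraph{From $\Delta$ to $v$:}
For almost every $t$, the curve $w$ and all the Lipschitz functions $\Psi^i(y(\cdot))$, $0\le i\le m$, are differentiable at $t$. By \eqref{eq:A}, the function $r\mapsto\Lc(y(r),z(t))+\langle\dot y(t),y(r)\rangle$ is minimized at $r=t$, so its derivative vanishes there. Together with $\dot z^\top\Psi=\|\dot z\|^2$, this shows that $\frac d{dt}\Lc(w)=-\|\dot y\|^2+\|\dot z\|^2$. Equivalently,
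\[
\|\dot w\|^2=2\|\dot z\|^2-\frac d{dt}\Lc(w).
\]
Subtract the same identity for the second trajectory and integrate. Since $|\Lc(w(t))-\Lc(\tilde w(t))|\le CMR$ at all times,
\[
v^2-\tilde\sigma^2\le\frac2\ell\int\langle\dot z-\dot{\tilde z},\dot z+\dot{\tilde z}\rangle+\frac{CMR}\ell
\le2\Delta(v+\tilde\sigma)+\frac{CMR}\ell .
\]
Put $d:=v-\tilde\sigma>0$ and multiply by $d/(v+\tilde\sigma)\le1$. We get $d^2\le2\Delta d+CMR/\ell$, and hence $d\le2\Delta+(CMR/\ell)^{1/2}$. By \eqref{eq:Delta}, for some $N\lesssim1$,
\[
v-\tilde\sigma\le N\Big[\Big(\frac{R^3}\ell\Big)^{1/4}+\Big(\frac R\ell\Big)^{1/2}+\Big(\frac{R^2v}\ell\Big)^{1/4}\Big].
\]
Young's inequality gives $N(R^2v/\ell)^{1/4}\le\theta v+N^{4/3}(R^2/(\theta\ell))^{1/3}$, and \eqref{eq:smooth} follows.

\medskip
\noindent\emph{$\bullet$ Step (d) -- Completing the proof:}
We first convert speed into error. Let $w\in\W$ be within $M\ge1$ of $w_\star$, and let $(a_y,a_z)\in A(w)$ have norm $\sigma(w)$. By \eqref{eq:A}, $G^i(x)\le\Psi^i(y)\le-a_z^i$, and
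\[
F(x)\le\Psi^0(y)=\Lc(y,z)+z^\top a_z\le\Lc(y_\star,z)+\langle a_y,y-y_\star\rangle+z^\top a_z .
\]
Since $\Lc(y_\star,z)\le p_\star$, we conclude that
\begin{equation}
\err(x)\le CM\sigma(w).
\label{eq:err}
\end{equation}

From now on, let $M:=\max_{k\le K+1}M_k$ and $T:=t_{K+1}$. If $T<16\gamma$, the theorem follows from $\err(x_{K+1})\le CM$ and \eqref{eq:track}. Otherwise, let $J\ge2$ be the largest integer with $2^{-J}T\ge4\gamma$. For $0\le j\le J$, let $k_j$ be the first index with $t_{k_j}\ge(1-2^{-j})T$, and let $k_{J+1}:=K+1$. No step exceeds $\gamma$, so the window lengths $\ell_j:=t_{k_{j+1}}-t_{k_j}$ satisfy
\[
2^{-j-2}T\le\ell_j\le2^{-j}T,\qquad 0\le j\le J.
\]
Define
\[
p_0:=w_\star,\qquad p_{j+1}:=S_{\ell_j}w_{k_j},\qquad R_j:=\|w_{k_j}-p_j\|.
\]
All $p_j$ are within $M$ of $w_\star$. Because the step-sizes are nonincreasing, $\gamma_kt_k\le\sum_{l<k}\gamma_l^2\le\gamma^2$. Hence $\gamma_k\le2\gamma^2/T$ for $k\ge k_1$, and \eqref{eq:track} gives $\E R_j^2\le C\ell_{j-1}/T$ for $j\ge2$. Also $R_0,R_1\le2M$. Thus
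\begin{equation}
\E R_j^2\le C2^{-j},\qquad0\le j\le J+1 .
\label{eq:Rj}
\end{equation}

Apply \eqref{eq:smooth} with $(w,\tilde w,\ell)=(w_{k_j},p_j,\ell_j)$ and $\theta=1/(J+1)$, for $j=0,\dots,J$. Since $\sigma(p_0)=0$ and $(1-\theta)^{-(J+1)}\le4$,
\[
\sigma(p_{J+1})\lesssim\sum_{j=0}^J\Big[\Big(\frac{R_j^3}{\ell_j}\Big)^{1/4}+\Big(\frac{R_j}{\ell_j}\Big)^{1/2}+\Big(\frac{(J+1)R_j^2}{\ell_j}\Big)^{1/3}\Big].
\]
By \eqref{eq:err} and the Lipschitz property of $\err$, we have $\err(x_{K+1})\le CM\sigma(p_{J+1})+CR_{J+1}$. For fixed $c$ and $0<a\le1$, Cauchy--Schwarz with \eqref{eq:track} and \eqref{eq:Rj} gives $\E[M^cR_j^a]\le C2^{-ja/2}$. Therefore
\[
\E[\err(x_{K+1})]\le C\sum_{j=0}^J\Big[\frac{2^{-j/8}}{T^{1/4}}+\frac{2^{j/4}}{T^{1/2}}+\frac{(J+1)^{1/3}}{T^{1/3}}\Big]+C2^{-J/2}.
\]
As $T/(8\gamma)<2^J\le T/(4\gamma)$, the right side is at most $CT^{-1/4}$. \qed

\begin{remark}
The independence of $\omega_k$ from $\omega_{k+1/2}$ was never used, and step (a) also applies with $e_k=0$. All our results therefore hold for the single-sample Jacobi variant discussed in \cite{MB} as well.
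\end{remark}

\subsection{Almost sure convergence with decaying step-sizes}

The same estimates settle the convergence of the sequence itself. The step-sizes need not be monotone, and the optimizer need not be unique.

\begin{theorem}[Convergence of the iterates]\label{thm:as}
Let Assumptions \ref{as:basic} and \ref{as:density} hold, and let $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. Then $w_k$ converges almost surely to a saddle point of $\Lc$. In particular, $(x_k,z_k)$ converges almost surely to a primal-dual optimizer of $\PC$.
\end{theorem}

We use a special case of the theorem of Robbins and Siegmund \cite{RS}. If nonnegative adapted sequences satisfy $\E_kV_{k+1}\le V_k+r_k$, and $\sum_kr_k<\infty$ almost surely, then $V_k$ converges almost surely to a finite limit.

\begin{proof}
By \eqref{eq:track}, $M:=\sup_kM_k$ is finite almost surely. A saddle point $p$ is fixed by the flow, so \eqref{eq:onestep} shows that $\|w_k-p\|$ converges almost surely. Apply this to a countable dense set of saddle points. By the triangle inequality, almost surely $\|w_k-p\|$ converges for all saddle points $p$ at once.

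Choose deterministic indices $j_l<k_l$ with $\sum_{k\ge j_l}\gamma_k^2\le2^{-l}$ and $t_{k_l}-t_{j_l}\ge l$. Put $p_l:=S_{t_{k_l}-t_{j_l}}w_{j_l}$. By \eqref{eq:track}, $\sum_l\E\|w_{k_l}-p_l\|^2<\infty$, so $w_{k_l}-p_l\to0$ almost surely. By \eqref{eq:smooth} with $\tilde w=w_\star$ and $\theta=1/2$, we also have $\sigma(p_l)\to0$.

The sequence $p_l$ is bounded and the graph of $A$ is closed. Thus a subsequence of $w_k$ converges to a zero $p$ of $A$. For this $p$ the limit of $\|w_k-p\|$ must be zero, so the whole sequence converges.

The limit of $x_k$ is optimal by \eqref{eq:err}. The limit of $z_k$ maximizes $\inf_{y\in\Y}\Lc(y,z)=\inf_{x\in\X}\{F(x)+\sum_iz^iG^i(x)\}$, which is the dual function of $\PC$.
\end{proof}

\section{Lower bounds for the last iterate}
\label{sec:lower}

The exponent in Theorem \ref{thm:rate} has a simple explanation. A constraint with small slope $\ve$ produces oscillations of frequency about $\ve$, during which it is violated by about $\ve$. Its quantile then moves at speed $\ve^2$. The threshold lags by about $\ve^2$ and dissipates at rate $\ve^4$, so the violation survives for a time of order $\ve^{-4}$. The next result makes this precise.

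\begin{theorem}[Sharpness of the rate]\label{thm:lower}
For each $\beta\in(0,1)$ there are $c_0,\gamma_0>0$ with the following property. Let $\gamma_1,\dots,\gamma_K$ be any positive step-sizes with $\sum_k\gamma_k^2\le\gamma_0^2$ and $T:=\sum_k\gamma_k\ge1$. Then there are an instance of $\PC$ with $n=m=1$, affine losses, $\alpha=0$ and $\beta^1=\beta$, and a starting point with $z_1=0$, for which
\[
\E[G^1(x_{K+1})]\ge c_0T^{-1/4}\ge c_0K^{-1/8}.
\]
The instance satisfies Assumptions \ref{as:basic} and \ref{as:density} with constants that depend only on $\beta$. It has $|z_\star|\le1$ and $\|w_1-w_\star\|\le2$.
\end{theorem}

\begin{proof}
We construct the instance, solve its flow approximately, and return to the iterates through \eqref{eq:track}. Constants in this proof depend only on $\beta$.

\medskip
\noindent\emph{$\bullet$ Step (a) -- The instance:}
For a small $\ve_0>0$ to be fixed, put
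\[
\ve:=\ve_0T^{-1/4},\quad\mu:=\sqrt{1+\ve^2},\quad\nu:=\ve/\mu,\quad a:=\tfrac1{16},\quad Z:=\tfrac12+a\sin\nu T .
\]
Let $\X=[-1,1]$, $f_\omega(x)=1-Z\ve x$ and $g_\omega(x)=\ve x+\xi_\omega$, where $\xi_\omega$ is uniform on $[-\frac12-\frac\beta{1-\beta},\frac12]$. The $\beta$-quantile of $\xi_\omega$ is $-\frac12$ and its CVaR is $0$. So $G^1(x)=\ve x$, and we may take $w_\star=(0,0,-\frac12,Z)$. The assumptions hold with $C_F=C_G=\Lambda=1$, $D^1=1+\frac1{1-\beta}$ and $\rho=\min\{\beta,1-\beta\}$.

Write $u=u^1$ and define the lag $v:=\ve x-u-\frac12$. Start from $x=a\cos\nu T$, $u^0=0$, $v=-\mu/\sqrt2$ and $z=0$. Since $f_\omega>0$, the threshold $u^0$ stays at zero. For $-1\le v\le\frac\beta{1-\beta}$, direct integration gives $\Psi=\ve x+v^2/2$. In this range, and without the projections, the flow is
\begin{equation}
\dot x=\ve(Z-z)-\ve zv,\qquad\dot u=zv,\qquad\dot z=\ve x+\tfrac12v^2 .
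\label{eq:ode}
\end{equation}
In particular, $\dot v=\ve^2(Z-z)-\mu^2zv$.

\medskip
\noindent\emph{$\bullet$ Step (b) -- The flow:}
Put $\zeta:=(z^2+v^2/(2\mu^2))^{1/2}$, so that $\zeta(0)=\frac12$. Put $v_0:=\min\{\frac\beta{1-\beta},\frac14\}$. Follow the solution of \eqref{eq:ode} on $[0,T]$ for as long as
\begin{equation}
|x|<1,\qquad-1<v<v_0,\qquad z\ge0,\qquad|\zeta-\tfrac12|<3a .
\label{eq:region}
\end{equation}
In this region $|u|<2<D^1$ for small $\ve_0$, so the solution coincides with $S_tw_1$. From \eqref{eq:ode},
\[
\frac d{dt}\|w-w_\star\|^2=-(z+Z)v^2 .
\]
Since $Z\ge\frac7{16}$, it follows that $\int v^2\le C$.

Let $\hat x:=\mu x-\nu v$. Then \eqref{eq:ode} gives
\[
\dot{\hat x}=\nu(Z-z),\qquad\dot\zeta=\ve x\,\frac z\zeta+\frac{\nu^2v(Z-z)}{2\zeta}.
\]
We also have $\ve x=\nu\hat x+\nu^2v$ and $0\le\zeta-z\le Cv^2$. Hence the complex variable $Q:=\hat x+\mathrm i(\zeta-Z)$ satisfies
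\[
|\dot Q-\mathrm i\nu Q|\le C(\ve v^2+\ve^2|v|),\qquad|Q(0)-ae^{-\mathrm i\nu T}|\le C\ve .
\]
Integrate, and use $\int|v|\le C\sqrt T$. For small $\ve_0$ we obtain
\begin{equation}
|Q(t)-ae^{\mathrm i\nu(t-T)}|\le C(\ve+\ve^2\sqrt T)\le C\ve_0\le a/4 .
\label{eq:Q}
\end{equation}

We now check that, for small $\ve_0$, the solution cannot leave \eqref{eq:region} by time $T$. By \eqref{eq:Q}, $|\zeta-\frac12|\le9a/4$ and $|x|\le5a/4+\ve<1$. Also $|v|\le\sqrt2\mu\zeta\le\frac{11}{16}\sqrt2\mu<1$. If $z=0$, then $v^2/2\ge\zeta^2\ge\frac{25}{256}$, so $\dot z>0$. If $v=v_0$, then $z^2\ge\frac{25}{256}-\frac1{32}>\frac1{16}$, so $\dot v\le\ve^2-v_0/4<0$.

Thus \eqref{eq:Q} holds at $t=T$. It gives $\hat x(T)\ge3a/4$, and therefore $x(T)\ge a/2$.

\medskip
\noindent\emph{$\bullet$ Step (c) -- The iterates:}
Take $\gamma_0\le1$ and apply \eqref{eq:track} with $\gamma=1$. This gives $\E|x_{K+1}-x(T)|\le C\gamma_0$, which is at most $a/4$ for small $\gamma_0$. Hence $\E[G^1(x_{K+1})]\ge\ve a/4=\ve_0T^{-1/4}/64$. Finally, $T\le\gamma_0\sqrt K\le\sqrt K$ by Cauchy--Schwarz.
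\end{proof}

As usual for worst-case bounds, the instance depends on the horizon. The analysis of the average in \cite{MB} also requires $\sum_k\gamma_k^2$ to be below a threshold. We have not proved the lower bound for large values of that sum.

\subsection{Two illustrative examples}

Let $\X=[-2,2]$, $\alpha=0$ and $f_\omega(x)=3-x$. Consider either of the following constraints, with $D^1$ a uniform bound on $|g_\omega|$.
\begin{enumerate}[label=(\roman*)]
\item $\beta=0$ and $g_\omega(x)=x+\xi_\omega$, with $\xi_\omega$ uniform on $[-1,1]$.
\item $\beta\in(0,1)$ and $g_\omega(x)=(x+3)\xi_\omega-3$, with $\xi_\omega$ uniform on $[-\frac{2\beta}{1-\beta},2]$.
\end{enumerate}
In both cases $G^1(x)=x$, $(x_\star,z_\star)=(0,1)$, and Assumption \ref{as:basic} holds. Example (i) is a stochastic version of the classical cycling example.

\begin{proposition}\label{prop:cycle}
In either example, start Algorithm 1 from $(x,u^0,u^1,z)=(0,0,-3,0)$. If $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2$ is small enough, then with probability at least $1/2$ the sequence $x_k$ has no limit.
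\end{proposition}

\begin{proof}
In both examples, $u^0=0$ and $u^1=-3$ are minimizing thresholds for every $x$. Hence $\Lc(y,z)\ge3-x+zx$, with equality at these thresholds. By \eqref{eq:A}, $S_tw_1=(\sin t,0,-3,1-\cos t)$. Then \eqref{eq:track} gives $\E|x_k-\sin t_k|^2\le C\sum_l\gamma_l^2$ for all $k$.

Since $t_k\to\infty$ and $\gamma_k\to0$, there are indices $k_j,k_j'\to\infty$ with $\sin t_{k_j}\to1$ and $\sin t_{k'_j}\to-1$. On the event that $x_k$ converges, $(x_{k_j}-\sin t_{k_j})-(x_{k'_j}-\sin t_{k'_j})\to-2$. By Fatou's lemma, this event has probability at most $C\sum_l\gamma_l^2$.
\end{proof}

In example (i), raising $\beta$ to any value in $(0,1)$ changes the constraint only to $x+\beta\le0$. Yet Lemma \ref{lem:suff} and Theorem \ref{thm:as} then give almost sure convergence, from the same starting point and with the same step-sizes.

In example (ii), $g_\omega(x)$ is uniformly distributed for every $x$, but its $\beta$-quantile does not depend on $x$. The threshold has nothing to follow, and no damping occurs. So the conditional density in Assumption \ref{as:density} cannot be replaced by an unconditional one.

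\section{Conclusions and future work}
\label{sec:conc}

The thresholds introduced to optimize CVaR change the long-run behavior of the stochastic primal-dual method. Under a conditional density assumption, any positive aversion to constraint risk makes the iterates converge. The worst-case error of the last iterate is then the fourth root of the known bound for the average. Averaging remains faster, but an online user who acts on the current decision now has a guarantee that is unavailable in the risk-neutral case.

Two questions remain open. First, we have not tracked how the constant in Theorem \ref{thm:rate} depends on the risk levels. The damping can vanish at $\beta=0$, while the sampling noise grows as $\beta\uparrow1$, so an intermediate level may be best for the last iterate. Second, the instance in Theorem \ref{thm:lower} is slow because its threshold follows the quantile too closely. A smaller step-size for the thresholds alone might improve the exponent.

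\end{document}
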